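# Stable Matching with Proportionality Constraints: The Optimal Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When schools bound the share of each of several disjoint types of student, a stable matching may not exist. Nguyen and Vohra (2019) restore stability by moving each bound by up to about $2/m$ at a school that enrolls $m$ students, that is, by two seats. We determine how large the adjustment must be under their notion of bilateral stability. Less than one seat always suffices. Once enrollment reaches an explicit threshold that depends only on the school's own bounds, the adjustment is at most $1/2$ of a seat for two types, $3/4$ for three, and $1-1/T$ for $T\ge4$ types. Each of these constants is optimal. If there are only lower bounds, an adjustment of less than two seats gives a stable matching that meets the original bounds exactly at every school whose enrollment makes this arithmetically possible. Capacities are never changed.

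**Keywords:** stable matching • diversity • apportionment

## 1. Introduction

Diversity goals in school choice are often percentages. The 2003 plan of Cambridge, Massachusetts, for example, sought to keep the share of students of low socioeconomic status within 15 points of the district average (see Nguyen and Vohra 2019). Such a rule cannot be converted into seat counts in advance, because enrollment is an outcome of the match. It also makes students of different types complements, so a stable matching may fail to exist.

Nguyen and Vohra (2019) respond by adjusting the percentages. We measure an adjustment in seats, by multiplying the change in a share by the school's realized enrollment $m$. On this scale their guarantee is about two seats. They also show that changes of order $1/m$ in the shares cannot be avoided, which leaves the best constant open.

We find that constant. Let

$$c_1=0,\qquad c_2=\tfrac12,\qquad c_3=\tfrac34,\qquad c_T=1-\tfrac1T\quad(T\ge4).$$

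Our main result, Theorem 3, holds in their model, with disjoint types and both lower and upper bounds. It gives a matching that is bilaterally stable after an adjustment of **less than one seat** at every school. At a school with $T$ types, the adjustment is **at most $c_T$** once enrollment reaches a threshold. If the school has only lower bounds, or if all its lower bounds are positive, it is enough that each positive lower bound amounts to one student. Theorem 1 shows that neither $1$ nor any $c_T$ can be lowered.

With lower bounds only, the adjustment can also be directed so that the original rule is obeyed. Theorem 4 allows an adjustment of less than two seats and gives **no violation** at any school whose enrollment can be divided in the required proportions. With two types and a band 30 points wide, this covers every school with at least four students.

### 1.1. Related Work

Earlier work falls into four groups.

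**1.1.1. Proportional Bounds.** The closest paper is Nguyen and Vohra (2019). From it we take the model, the stability concept, the greedy description of extreme proportions, and the idea of rounding a flow and then resetting the bounds. Their Theorems 5 and 7 move each bound by at most $2/(1+s)$, where $s$ is a fractional enrollment with $|s-m|<1$. For a binding lower bound $\alpha$ they state the refinement $(1+\alpha)/(1+s)$. We know of no later improvement. Our bound $1/m$ is below $2/(1+s)$ for every $m\ge2$.

**1.1.2. Absolute Bounds and Objectives.** Biró et al. (2010) and Ehlers et al. (2014), among many others, study hard or soft quotas fixed before the match. Csáji and Sun (2026) optimize diversity over matchings that are stable in the ordinary sense.

**1.1.3. Near Feasibility.** Small changes to the data restore stability in markets with couples (Nguyen and Vohra 2018, Wu et al. 2026), hypergraph constraints (Csáji 2025), group fairness requirements (Cembrano et al. 2025), and committee preferences (Song et al. 2026). These results change capacities. We use cutoffs as in Azevedo and Leshno (2016) and flow rounding as in Budish et al. (2013). The strategy of convexifying demand and then recovering an integral equilibrium appears in Danilov et al. (2001).

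**1.1.4. Apportionment.** A fixed number of seats can be divided among $T$ types with error at most $1-1/T$. If seats are added one at a time, the error can be kept below one (Balinski and Young 1975), and the optimal bound is $1-1/(2T-2)$ (Meijer 1973, Tijdeman 1980). These results involve one institution and no preferences. We show that a matching market needs consistency only between two consecutive enrollments. This is why $c_T$ equals the sequential constant for $T=2,3$ and is smaller for $T\ge4$.

The following example shows what is lost by rounding the type counts and the enrollment separately.

**Example 1.** A school has target shares $(0.7,0.1,0.1,0.1)$ and fractional enrollment $101.4$. Its fractional counts are $(70.98,10.14,10.14,10.14)$. Rounding may produce $(70,11,11,10)$, with total $102$. Every number has moved by less than one, yet the first type is $1.4$ seats short of its share.

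Our approach fixes the permissible integer compositions first. We then design each school's fractional demand so that every rounding of it is permissible, and clear the market by Kakutani's theorem. This is an existence proof, and we claim no bound on running time.

Section 2 gives the model and Section 3 the lower bounds. Section 4 constructs a fractional matching. Section 5 rounds it and derives the main theorem, with stability verified in Section 6. Section 7 treats exact feasibility, and Section 8 concludes.

## 2. Proportionality Constraints and Stability

We call the two finite sides of the market doctors and hospitals. Preferences $\succ_d$ and priorities $\succ_h$ are strict, and partners may be unacceptable. Hospital $h$ has an integer capacity $k_h\ge1$. The set $D^h$ of doctors who are mutually acceptable with $h$ is partitioned into $T_h$ types, and the partition may depend on $h$. A *matching* $\mu$ uses only mutually acceptable pairs, gives each doctor at most one hospital, and respects capacities.

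We omit the index $h$ when one hospital is under discussion. For a vector $v$ indexed by types, write $v(S)=\sum_{t\in S}v_t$ and $|v|=\sum_t v_t$. The unit vector of type $t$ is $\mathbf 1_t$. Inequalities, floors, ceilings, minima ($\wedge$), and maxima ($\vee$) of vectors are coordinatewise.

Each hospital has bounds $(\alpha,\beta)$ that are *admissible*, meaning $0\le\alpha\le\beta\le1$ and $|\alpha|\le1\le|\beta|$. Let $y_t$ be the number of type $t$ doctors in $\mu(h)$, and let $m=|y|$. The matching is *feasible* if $m\alpha\le y\le m\beta$ at every hospital. A hospital has *only lower bounds* if $\beta_t=1$ for all $t$.

### 2.1. Bilateral Stability

The following are Definitions 8–10 of Nguyen and Vohra (2019). A doctor $d\in D^h$ is *waitlisted* at $h$ if she is unmatched or prefers $h$ to her match. Let $T_0$ be the set of types with no waitlisted doctor. The *effective capacity* $k^\mu$ is the least of $k$ and the numbers

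$$\frac{y_t}{\alpha_t}\quad(t\in T_0,\ \alpha_t>0),\qquad\quad \frac{y(R)}{1-\beta(R^c)}\quad(R\subseteq T_0,\ \beta(R^c)<1).\tag{1}$$

In a feasible matching, all of these are at least $m$. If every type has a waitlisted doctor, then $k^\mu=k$.

**Definition 1.** A feasible matching is *bilaterally stable*, or *stable* for short, if every hospital satisfies two conditions.

- **(S1)** If its waitlist is nonempty, then $m=k^\mu$.
- **(S2)** If a waitlisted doctor of type $t$ has priority over an admitted doctor of type $t'$, then $t\ne t'$, and either $y_t=\beta_tk^\mu$ or $y_{t'}=\alpha_{t'}k^\mu$.

**Definition 2.** An *adjusted stable matching* is a matching together with admissible bounds $(\bar\alpha^h,\bar\beta^h)_h$ for which it is feasible and stable. Its *deviation* at $h$ is

$$\operatorname{dev}_h=m\cdot\max_t\max\{|\bar\alpha_t-\alpha_t|,\ |\bar\beta_t-\beta_t|\}.$$

No original constraint at $h$ is violated by more than $\operatorname{dev}_h$ seats.

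### 2.2. Extreme Proportions

Let $\sigma$ be a linear order of a hospital's types. Start from $\alpha$ and, following $\sigma$, raise each coordinate $t$ toward $\beta_t$ until the total is one. Call the result $p^\sigma$. If $S$ is an initial segment of $\sigma$, then

$$p^\sigma=\beta\text{ on }S\ \text{ if }\ \beta(S)+\alpha(S^c)\le1,\qquad p^\sigma=\alpha\text{ on }S^c\ \text{ otherwise}.\tag{2}$$

In particular, $p^\sigma(S)$ is the same for all orders that have $S$ as an initial segment.

Let $z^\sigma$ be the last type in $\sigma$ with a positive share in $p^\sigma$, and put

$$\rho_h=\min_\sigma p^\sigma_{z^\sigma}>0.$$

The enrollment threshold in our results is $1/\rho_h$. If $h$ has only lower bounds, or if all its lower bounds are positive, then $\rho_h$ is at least its smallest positive lower bound.

## 3. Unavoidable Deviations

**Theorem 1.** *Let $N_0$ be a positive integer.*

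*(i) For every $T\ge2$ and $\gamma<c_T$, there is an instance with a hospital $h$ having $T$ types such that every adjusted stable matching has $m_h\ge\max\{N_0,1/\rho_h\}$ and $\operatorname{dev}_h>\gamma$.*

*(ii) For every $\gamma\in(0,1)$, there is an instance with a hospital $h$ having two types such that every adjusted stable matching has $m_h\ge N_0$ and $\operatorname{dev}_h>\gamma$.*

*Except in part (i) with $T=3$, the instances have only lower bounds.*

Two of the constructions use the following market. There are two hospitals, $h$ and $g$, and three groups of doctors.

- $D_1$ has $N$ doctors, who rank $h$ first and $g$ second.
- $D_2$ has $N$ doctors, who rank $g$ first and $h$ second.
- $D_3$ has $k_h+1$ doctors, who accept only $h$.

Hospital $h$ accepts everyone. Hospital $g$ has one type and capacity $N$, accepts $D_1\cup D_2$, and ranks $D_1$ above $D_2$. Some member of $D_3$ is always waitlisted at $h$. Let $u=|\mu(h)\cap(D_1\cup D_2)|$.

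**Lemma 1.** *Every adjusted stable matching of this market has $u\le N$. If $u<N$, then both $D_1$ and $D_2$ contain a doctor waitlisted at $h$.*

**Proof.** If $u>N$, then $g$ has a vacancy and $h$ holds a member of $D_2$. She is waitlisted at $g$, contrary to (S1).

Suppose $u<N$. Some member of $D_1$ is not at $h$ and so is waitlisted there. Also, some member of $D_1\cup D_2$ is unmatched. If she were in $D_1$, then (S1) and (S2) would force $g$ to hold $N$ other members of $D_1$, which is impossible. So she is in $D_2$, and she is waitlisted at $h$. ∎

**Proof of Theorem 1.** *Part (i), $T\ne3$.* Take one hospital with $\alpha_t=1/T$, $\beta_t=1$, and capacity $k=jT-1$ for a large integer $j$. Give it more than $k$ applicants of each type. Every type has a waitlisted doctor, so $m=k$. Some type has $y_t\le j-1=m\alpha_t-(1-1/T)$. Since $m\bar\alpha_t\le y_t$, the deviation is at least $1-1/T$.

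*Part (i), $T=3$.* Use the market above, with types $D_1,D_2,D_3$ at $h$. Let $K$ be odd and let $N\ge\max\{N_0,2K+1\}$ be an odd multiple of $K$. Set

$$k_h=3N,\qquad \alpha=\beta=\frac{(K,K,1)}{2K+1}.$$

Then $1/\rho_h=2K+1$. With $\delta_t=y_t-m\alpha_t$, we have $\operatorname{dev}_h\ge|\delta_t|$ for each $t$.

If $u<N$, Lemma 1 and (S1) give $m=3N$. Then $y_3>2N$ and $\delta_3>N\ge1$.

Otherwise $y_1+y_2=N$, so $m\ge N$. As $N$ is odd, $|\delta_1-\delta_2|\ge1$. As $N/K$ is odd,

$$|\delta_1+\delta_2|=|\delta_3|=\frac{|2Ky_3-N|}{2K+1}\ge\frac K{2K+1}.$$

Hence $\max\{|\delta_1|,|\delta_2|\}\ge\frac12+\frac K{4K+2}$, which exceeds $\gamma$ for large $K$.

*Part (ii).* Use the same market with $N=N_0$ and $k=k_h>N/(1-\gamma)$. At $h$, type 1 is $D_1\cup D_3$ and type 2 is $D_2$. The hospital ranks $D_1$ above $D_3$ and has $\alpha=(0,1/k)$ and $\beta=(1,1)$.

If $y_2\ge1$, then $u\le N$ leaves a member of $D_1$ waitlisted. By (S2), $h$ then holds no member of $D_3$, so $m\le N$. Consequently, if $m=k$, then $y_2=0$ and $\bar\alpha_2=0$, and the deviation is at least one.

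Suppose $m<k$. By (S1), type 2 has no waitlisted doctor, so $u=N$ by Lemma 1. Also by (S1), $m$ equals $y_2/\bar\alpha_2$ or $y_2/(1-\bar\beta_1)$, with a positive denominator. Thus $y_2\ge1$ and $m=N$. In either case the deviation is at least $1-N/k>\gamma$. ∎

## 4. Fractional Matching

A *rounding* of a network flow is an integral flow whose value on each arc is the floor or the ceiling of the original value. By total unimodularity, every flow is a convex combination of its roundings.

Sections 4.1–4.3 concern a single hospital.

### 4.1. Plans

A plan lists the compositions that a hospital will tolerate at each enrollment.

**Definition 3.** A *plan* gives integer vectors $0\le L^\sigma(m)\le U^\sigma(m)$ for each order $\sigma$ and each $m\in\{0,\dots,k\}$. It must have $L^\sigma(0)=U^\sigma(0)=0$ and satisfy two conditions.

- **(P1)** If $p^\sigma_t=0$, then $U^\sigma_t(m)=0$. If $m\ge1$, then $L^\sigma_{z^\sigma}(m)\ge1$.
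- **(P2)** For each $\sigma$ and $0\le n<k$, there are integer vectors $v\le v'$ with $|v|=n$, $|v'|=n+1$, and
$$L^\sigma(n)\le v\le U^\sigma(n),\qquad L^\sigma(n+1)\le v'\le U^\sigma(n+1).$$

We call $(v,v')$ a *step*. Steps for different $n$ need not fit into one increasing sequence.

**Remark 1.** The second part of (P1) deals with a degenerate case. If a binding lower bound amounts to less than one doctor, rounding can reset it to zero. A zero bound contributes no term to (1), so (S1) may then fail. Nguyen and Vohra (2019) do not treat this case separately. Reserving one seat for $z^\sigma$ ensures that some term of (1) still binds.

Fix a plan, and fix one step for each $\sigma$ and $n$.

### 4.2. Mixing Steps

A fixed-point argument must pass continuously between orders. Averaging their steps is not enough, because a rounding of the average may combine a count that suits enrollment $n$ with a total of $n+1$. We use the averages as weights in an assignment problem instead.

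Fix $1\le n<k$ and a probability distribution $\lambda$ on orders. Let $(v^\sigma,v'^\sigma)$ be the steps at $n$. A *seat* is a pair $e=(t,i)$ with $1\le i\le k$. For $\sigma$ drawn from $\lambda$, put

$$f_e=\Pr[e=(z^\sigma,1)],\qquad a_e=\Pr[i\le v^\sigma_t],\qquad b_e=\Pr[i\le v'^\sigma_t].$$

Then $0\le f_e\le a_e\le b_e\le1$. The sums of $f$, $a$, and $b$ over all seats are $1$, $n$, and $n+1$, respectively.

A seat can be used in one of three roles, called *first*, *middle*, and *last*. With $\eta=1/(5Tn)$, its weights in these roles are

$$w^1_e=4Tf_e,\qquad w^2_e=\eta a_e+\min\{a_e/\eta,\ b_e\},\qquad w^3_e=\eta a_e+b_e.$$

Note that

$$0\le w^2_e\le w^3_e\le2,\qquad w^3_e-w^2_e\le b_e-a_e.\tag{3}$$

For $\theta\in[0,1]$, let $\mathrm{LP}(\theta)$ be the problem of maximizing $\sum_{e,j}w^j_e\xi^j_e$ over $\xi\ge0$ subject to

$$\sum_j\xi^j_e\le1\ \text{ for all }e,\qquad \sum_e\xi^1_e=1,\qquad\sum_e\xi^2_e=n-1,\qquad\sum_e\xi^3_e=\theta.$$

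**Lemma 2.** *In an integral optimal solution of $\mathrm{LP}(0)$ or $\mathrm{LP}(1)$, the first seat has $f_e\ge1/(2T)$. For $\mathrm{LP}(0)$, the solution uses every seat with $a_e=1$ and none with $a_e=0$. For $\mathrm{LP}(1)$, it uses every seat with $b_e=1$ and none with $b_e=0$.*

**Proof.** Some seat $e^*$ has $f_{e^*}\ge1/T$. Suppose the first seat $e_1$ has $f_{e_1}<1/(2T)$. Interchanging $e_1$ and $e^*$ gains more than $2$ in the first role and, by (3), loses at most $2$ elsewhere. Hence $b_{e_1}\ge a_{e_1}\ge f_{e_1}\ge1/(2T)$.

In each of the four cases below, we exhibit an improvement, contradicting optimality.

*Case 1: $\theta=0$ and a seat $e$ with $a_e=1$ is unused.* The $a$-values of the $n-1$ middle seats sum to at most $n-1-a_{e_1}<n-1$. This is impossible if $n=1$. Otherwise some middle seat has $a$-value below one, and hence weight below $1+\eta=w^2_e$. Replace it by $e$.

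*Case 2: $\theta=0$ and a seat with $a$-value zero is used.* It is a middle seat of weight zero. At least $n$ seats have positive $a$-value, so one of them is unused. That seat has positive middle weight and can replace it.

*Case 3: $\theta=1$ and a seat $e$ with $b_e=1$ is unused.* The $b$-values of the $n$ used seats other than $e_1$ sum to at most $n-1/(2T)$. So one of them, $e'$, has $b_{e'}\le1-\frac52\eta$, and its weight is below $1-\eta$.

If $e'$ is last, or if $a_e\ge\eta$, then $e$ has weight at least one in the role of $e'$ and can replace it. Otherwise $e'$ is a middle seat and $b_e-a_e>1-\eta$. The differences $b-a$ are nonnegative and sum to one, so the last seat $e''$ has $b_{e''}-a_{e''}<\eta$. Drop $e'$, move $e''$ to the middle, and make $e$ last. By (3), this loses less than $(1-\eta)+\eta=1$ and gains at least one.

*Case 4: $\theta=1$ and a seat $e'$ with $b_{e'}=0$ is used.* It is not first, and its weight is zero. At least $n+1$ seats have positive $b$-value, so one of them, $e$, is unused. If $e'$ is last, replace it by $e$. If $e'$ is a middle seat and some unused seat has positive $a$-value, replace $e'$ by that seat.

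In the remaining case, $a$ is supported on the $n$ used seats other than $e'$, so these all have $a=b=1$. Drop $e'$, move the last seat to the middle at no loss, and make $e$ last. ∎

### 4.3. Hospital Demand

Let $\pi\in\mathbb R^T$ be a vector of admission cutoffs, one for each type. The hospital favors types with high cutoffs. Define

$$\Sigma(\pi)=\{\sigma:\ \pi_t\ge\pi_{t'}-1\text{ whenever }t\text{ precedes }t'\text{ in }\sigma\}.$$

Let $\lambda(\pi)$ give $\sigma$ probability proportional to

$$\prod_{t\text{ before }t'\text{ in }\sigma}\max\{0,\ 1+\pi_t-\pi_{t'}\}.$$

The product is positive for an order of nonincreasing cutoffs. So $\lambda(\pi)$ is well defined, continuous in $\pi$, and supported on $\Sigma(\pi)$.

For a nonempty set $\Sigma$ of orders, put $Z=\{z^\sigma:\sigma\in\Sigma\}$. Let $G_m(\Sigma)$ be the set of real vectors $q$ with

$$|q|=m,\qquad \min_{\sigma\in\Sigma}L^\sigma(m)\le q\le\max_{\sigma\in\Sigma}U^\sigma(m),\qquad q(Z)\ge\min\{1,m\}.\tag{4}$$

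By (P1) and (P2), this polytope is nonempty, and $G_1(\Sigma)$ is the simplex on $Z$. Enlarging $\Sigma$ can only enlarge $G_m(\Sigma)$.

The hospital's *demand* $Q(s,\pi)$ at fractional enrollment $s\in[0,k]$ is defined as follows.

- If $s$ is an integer, it is $G_s(\Sigma(\pi))$.
- If $0<s<1$, it is $s\,G_1(\Sigma(\pi))$.
- If $s=n+\theta$ with $n\ge1$ an integer and $0<\theta<1$, it consists of the vectors $q_t=\sum_{i,j}\xi^j_{(t,i)}$, where $\xi$ is optimal for $\mathrm{LP}(\theta)$ with $\lambda=\lambda(\pi)$.

In every case, $q\ge0$ and $|q|=s$.

**Lemma 3.** *(i) For each $q\in Q(s,\pi)$ there is a network flow with one entry arc per type, carrying $q_t$, and one exit arc, carrying $s$, that has the following property. In every rounding, the vector of entry flows lies in $G_m(\Sigma(\pi))$ for some $m\in\{\lfloor s\rfloor,\lceil s\rceil\}$.*

*(ii) If $q\in Q(s,\pi)$ and $q_t>0$, then $p^\sigma_t>0$ for some $\sigma\in\Sigma(\pi)$.*

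*(iii) $Q$ has nonempty convex values and a closed graph.*

**Proof.** (i) For integer $s$, route the types in $Z$ through one common arc before merging them with the other types. Each constraint in (4) is then an integer bound on an arc, so roundings preserve it. For $0<s<1$, use the same network. A rounding gives $0$ or $\mathbf 1_z$ with $z\in Z$.

For $s=n+\theta$, route flow from types to seats, from seats to roles, and from roles to the exit, as $\xi$ prescribes. A rounding $\bar\xi$ is feasible for $\mathrm{LP}(0)$ or $\mathrm{LP}(1)$. Variables that vanish in $\xi$ vanish in $\bar\xi$, and seat constraints that are tight for $\xi$ remain tight. Thus $\bar\xi$ satisfies complementary slackness with an optimal dual solution of $\mathrm{LP}(\theta)$. Dual feasibility does not depend on $\theta$, so $\bar\xi$ is optimal for its own program.

Now apply Lemma 2. At enrollment $n$, the number of type $t$ seats used lies between the least and the greatest $v^\sigma_t$ over the support of $\lambda$. At enrollment $n+1$, the same holds with $v'^\sigma_t$. The first seat has a type in $Z$. Hence (4) holds.

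(ii) By (i), $q$ is a convex combination of points of $G_{\lfloor s\rfloor}(\Sigma(\pi))$ and $G_{\lceil s\rceil}(\Sigma(\pi))$. The claim follows from (P1).

(iii) The values are clearly nonempty and convex. Let $(s^i,\pi^i,q^i)\to(s,\pi,q)$ with $q^i\in Q(s^i,\pi^i)$. For large $i$, we have $\Sigma(\pi^i)\subseteq\Sigma(\pi)$. This settles the case $0<s<1$.

If $s>1$ is not an integer, apply the maximum theorem. The objective of $\mathrm{LP}(\theta)$ is continuous in $\pi$, and its compact feasible set is continuous in $\theta$.

If $s$ is an integer, use the convex combination from (ii). For large $i$, it expresses $q^i$ with weight $1-|s^i-s|$ on $G_s(\Sigma(\pi))$ and the remaining weight on a bounded set. Therefore $q\in G_s(\Sigma(\pi))$. ∎

### 4.4. Market Clearing

If $d$ is the $j$th lowest doctor of $D^h$ in the priority order of $h$, give her the score $r_h(d)=(T_h+1)j$. Given cutoffs $\pi=(\pi^h)_h$, hospital $h$ makes a doctor $d\in D^h$ of type $t$ the fractional offer

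$$o(d,h)=\min\{1,\ \max\{0,\ r_h(d)-\pi^h_t\}\}.$$

All other offers are zero. Each doctor takes offers in order of preference, up to a total of one:

$$x(d,h)=\min\Big\{o(d,h),\ 1-\sum_{h'\succ_dh}x(d,h')\Big\}.$$

Let $X^h_t(\pi)$ be the sum of $x(d,h)$ over the doctors of type $t$ at $h$. It is continuous in $\pi$.

**Lemma 4.** *There are cutoffs $\pi\ge0$ and enrollments $s_h\in[0,k_h]$ such that, for every $h$:*

*(i) $X^h(\pi)\in Q_h(s_h,\pi^h)$.*

*(ii) If $s_h<k_h$, then some type $t$ and some $\sigma\in\Sigma(\pi^h)$ have $\pi^h_t=0$ and $p^\sigma_t>0$.*

**Proof.** Let $M>0$ exceed all scores, and let $\varepsilon>0$. For each $h$, take variables $\pi^h\in[0,M]^{T_h}$, $s_h\in[0,k_h]$, and $q^h\in[0,k_h]^{T_h}$. Consider the correspondence

$$\pi^h\mapsto\big[\pi^h+X^h(\pi)-q^h\big],\qquad s_h\mapsto\big[s_h+\varepsilon-\Delta_h\big],\qquad q^h\mapsto Q_h(s_h,\pi^h),$$

where $\Delta_h=|q^h|-|X^h(\pi)|$ and brackets denote projection onto the range of the variable. By Lemma 3(iii) and Kakutani's theorem, it has a fixed point.

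At a fixed point, $X^h_t>q^h_t$ would force $\pi^h_t=M$ and hence $X^h_t=0$, a contradiction. So $X^h\le q^h$. Moreover, $X^h_t<q^h_t$ forces $\pi^h_t=0$.

Similarly, $\Delta_h>\varepsilon$ would force $s_h=0$ and hence $q^h=0$, a contradiction. So $\Delta_h\le\varepsilon$. If $s_h<k_h$, then $\Delta_h\ge\varepsilon$, so some type has $q^h_t>X^h_t\ge0$. By Lemma 3(ii), property (ii) holds at the fixed point.

Let $\varepsilon\to0$ along a sequence on which the fixed points converge. In the limit $q^h=X^h(\pi)$, and (i) follows from the closed graph. If $s_h<k_h$ in the limit, then one pair $(t,\sigma)$ witnesses (ii) infinitely often. The conditions on that pair are closed, so they hold in the limit. ∎

## 5. The Integral Matching

### 5.1. Rounding

Take $\pi$ and $s$ from Lemma 4, and write $\Sigma_h=\Sigma(\pi^h)$. Send flow $\sum_hx(d,h)$ from a source to each doctor $d$. Send $x(d,h)$ from $d$ to the tail of the entry arc of her type at $h$. Continue through the networks of Lemma 3(i) to a sink.

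Any rounding of this flow defines a matching $\mu$. At every hospital,

$$y\in G_m(\Sigma_h),\qquad m\in\{\lfloor s_h\rfloor,\lceil s_h\rceil\}.\tag{5}$$

### 5.2. Adjusting $\alpha$ and $\beta$

Call type $t$ *low* at $h$ if $p^\sigma_t=\alpha_t$ for all $\sigma\in\Sigma_h$. Call it *high* if $p^\sigma_t=\beta_t$ for all $\sigma\in\Sigma_h$. If $m=0$, leave the bounds unchanged. Otherwise set

$$\bar\alpha_t=\begin{cases}y_t/m&\text{if $t$ is low or }y_t<m\alpha_t,\\ \alpha_t&\text{otherwise,}\end{cases}\qquad \bar\beta_t=\begin{cases}y_t/m&\text{if $t$ is high or }y_t>m\beta_t,\\ \beta_t&\text{otherwise.}\end{cases}\tag{6}$$

Then $\bar\alpha\le y/m\le\bar\beta$. So the new bounds are admissible, and $\mu$ is feasible for them.

The adjustment creates no new constraints. By (P1) and (5), a low type with $\alpha_t=0$ has $y_t=0$, and a high type with $\beta_t=1$ has $y_t=m$. Lower bounds of zero and upper bounds of one are therefore unchanged.

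**Theorem 2.** *For any choice of plans, $\mu$ is stable for the bounds (6).*

We prove this in Section 6. It reduces our problem to choosing a good plan for each hospital separately.

### 5.3. Optimal Proximity Bounds

We can now state the main result.

**Theorem 3.** *Every instance of the model in Section 2 has an adjusted stable matching such that, at every hospital $h$:*

*(i) $\operatorname{dev}_h<1$. In particular, $\lfloor m\alpha_t\rfloor\le y_t\le\lceil m\beta_t\rceil$ for every type $t$.*

*(ii) $\operatorname{dev}_h\le c_{T_h}$ if $m\ge1/\rho_h$.*

*The bounds of empty hospitals are unchanged, as are lower bounds of zero and upper bounds of one.*

By Theorem 1, the constants in both parts are optimal. The proof uses a criterion for the existence of a step.

**Lemma 5.** *Let $L\le U$ and $L'\le U'$ be integer vectors with $L\le L'$ and $U\le U'$. Suppose that*

$$|L|\le n\le|U|,\qquad |L'|\le n+1\le|U'|,\qquad \sum_t\max\{0,\ L'_t-U_t\}\le1.$$

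*Then there are integer vectors $v\le v'$ with $L\le v\le U$, $L'\le v'\le U'$, $|v|=n$, and $|v'|=n+1$.*

**Proof.** If $L'\le U$, walk by unit increments through $L,L',U,U'$ in turn. Take the points of the walk with sums $n$ and $n+1$.

Otherwise, one type $j$ has $L'_j=U_j+1$, and $L'-\mathbf 1_j\le U$. Choose an integer vector $v$ between $L'-\mathbf 1_j$ and $U$ with $|v|=n$. Then $v_j=U_j$, so $v\ge L$. The vector $v'=v+\mathbf 1_j$ lies between $L'$ and $U'$. ∎

**Proof of Theorem 3.** Fix a hospital and an order $\sigma$. Write $p=p^\sigma$, $z=z^\sigma$, and $c=c_T$.

*The plan.* If $p$ is a unit vector, take $L(m)=U(m)=mp$, which satisfies (P1) and (P2). Otherwise $T\ge2$ and every $p_t<1$. Call $m\ge1$ *small* if $mp_z<1$, and *large* otherwise. Set

$$\begin{aligned}L(m)&=\lfloor mp\rfloor\vee\mathbf 1_z,& U(m)&=\lceil mp\rceil&&\text{for small }m,\\ L(m)&=\lceil mp-c\rceil,& U(m)&=\lfloor mp+c\rfloor&&\text{for large }m,\end{aligned}$$

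where $c$ is subtracted from or added to every coordinate. Since $\frac12\le c<1$, we have $0\le L(m)\le U(m)$, and (P1) holds.

For small $m$, the number $mp_z$ is not an integer. Hence $|\lfloor mp\rfloor|\le m-1$, and $|L(m)|\le m\le|U(m)|$. For any $m$, the inequality $c\ge1-1/T$ gives $\lceil mp_t-c\rceil<mp_t+1/T$ and $\lfloor mp_t+c\rfloor>mp_t-1/T$. Summing and using integrality, we obtain

$$|\lceil mp-c\rceil|\le m\le|\lfloor mp+c\rfloor|.\tag{7}$$

*The steps.* Enrollment $1$ is small, so $(0,\mathbf 1_z)$ is a step at $n=0$. Let $n\ge1$.

If $n+1$ is small, then $\lfloor(n+1)p\rfloor\le\lceil np\rceil$, because every $p_t<1$. Hence $L(n+1)\le U(n)$, and Lemma 5 applies.

If $n+1$ is large, put $L'=L(n+1)$, $U'=U(n+1)$, and $V=\lfloor np+c\rfloor$. For each type,

$$L'_t-V_t<p_t+2-2c<2.$$

We claim that at most one type has $L'_t-V_t=1$. For $T\ge3$, we have $c\ge3/4$, so such a type has $p_t>1/2$. For $T=2$, two such types would give $|L'|=|V|+2\ge n+2$, contrary to (7).

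Now put $L=L(n)$ and $U=U(n)\wedge U'$. Whether $n$ is small or large, we have $L\le L'$ and $V\le U$. It follows that $L\le U\le U'$, that $|U|\ge n$, and that $\sum_t\max\{0,L'_t-U_t\}\le1$. Lemma 5 gives a step, so (P2) holds.

*The deviation.* Apply Theorem 2 with these plans, and let $m$ be the enrollment of $h$. Let $\gamma$ be the largest distance between a coordinate of $L^\sigma(m)$ or $U^\sigma(m)$ and the corresponding coordinate of $mp^\sigma$, over all $\sigma$. Then $\gamma<1$. If $m\ge1/\rho_h$, then $m$ is small for no order, and $\gamma\le c$. By (5),

$$m\min_{\sigma\in\Sigma_h}p^\sigma_t-\gamma\ \le\ y_t\ \le\ m\max_{\sigma\in\Sigma_h}p^\sigma_t+\gamma.$$

Thus $m\alpha_t-\gamma\le y_t\le m\beta_t+\gamma$ for every type. A low type has $|y_t-m\alpha_t|\le\gamma$, and a high type has $|y_t-m\beta_t|\le\gamma$. By (6), $\operatorname{dev}_h\le\gamma$. The last sentence of the theorem was shown in Section 5.2. ∎

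## 6. Stability of $\mu$

Fix a hospital $h$, and write $\pi$ for its cutoffs. We need two observations.

**Observation 1.** *If a doctor $d$ of type $t$ is admitted to $h$, then $\pi_t<r_h(d)$. If she is waitlisted at $h$, then $\pi_t>r_h(d)-1$.*

An admitted doctor has $x(d,h)>0$, so her offer is positive. If $\pi_t\le r_h(d)-1$, her offer is one. She then sends a full unit of flow to hospitals that she likes at least as much as $h$. Rounding preserves this, so she is not waitlisted.

**Observation 2.** *If $\pi_t-\pi_{t'}>T$, there is $\tau\in[\pi_{t'},\pi_t)$ such that $S=\{j:\pi_j>\tau\}$ is an initial segment of every order in $\Sigma_h$.*

Among the sorted cutoffs from $\pi_{t'}$ to $\pi_t$, two consecutive values differ by more than one. Let $\tau$ be the smaller of the two. By the definition of $\Sigma(\pi)$, no type outside $S$ can precede a type in $S$.

**Proof of Theorem 2.** We verify the two conditions for the adjusted bounds.

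*Condition (S1).* Suppose the waitlist is nonempty. Since $m\le k^\mu\le k$, we may assume $m<k$. Then $s_h<k$ by (5). Lemma 4(ii) gives a type $t'$ and an order $\sigma_0\in\Sigma_h$ with $\pi_{t'}=0$ and $p^{\sigma_0}_{t'}>0$.

By Observation 1, every type with a waitlisted doctor has cutoff above $T$. Let $t$ be such a type with the least cutoff, and apply Observation 2 to $t$ and $t'$. The resulting set $S$ contains every type with a waitlisted doctor and excludes $t'$. Thus $S^c\subseteq T_0$ and $p^{\sigma_0}(S)<1$.

By (2), $p^\sigma(S)<1$ for every $\sigma\in\Sigma_h$. Since $S$ is an initial segment of these orders, each $z^\sigma$ lies outside $S$. By (4) and (5),

$$y(S^c)\ge\min\{1,m\}.\tag{8}$$

By (2), one of the following cases holds. In each we find a term of (1) that equals $m$.

*Case 1: every type in $S$ is high.* If $m\ge1$, then $\bar\beta(S)=y(S)/m<1$ by (8), and $y(S^c)/(1-\bar\beta(S))=m$. If $m=0$, then $\bar\beta(S)=p^{\sigma_0}(S)<1$, and the same ratio is zero.

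*Case 2: every type outside $S$ is low.* If $m\ge1$, use (8) to choose $j\notin S$ with $y_j\ge1$. Then $\bar\alpha_j>0$ and $y_j/\bar\alpha_j=m$. If $m=0$, then $\bar\alpha_{t'}=p^{\sigma_0}_{t'}>0$ and $y_{t'}/\bar\alpha_{t'}=0$.

Hence $k^\mu=m$.

*Condition (S2).* Suppose a waitlisted doctor $d$ of type $t$ has priority over an admitted doctor $d'$ of type $t'$. By Observation 1,

$$\pi_t>r_h(d)-1\ge r_h(d')+T>\pi_{t'}+T.$$

So $t\ne t'$. Observation 2 gives an initial segment, common to all orders in $\Sigma_h$, that contains $t$ and excludes $t'$. By (2), either $t$ is high or $t'$ is low. Since $k^\mu=m\ge1$, (6) gives $y_t=\bar\beta_tk^\mu$ or $y_{t'}=\bar\alpha_{t'}k^\mu$. ∎

## 7. Exact Feasibility with Lower Bounds

A district may prefer a slightly stricter rule to any violation of the announced one. For a hospital with only lower bounds, call $m$ *attainable* if

$$\sum_t\lceil m\alpha_t\rceil\le m.$$

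This says exactly that some integer composition of size $m$ meets the bounds.

**Theorem 4.** *Suppose every hospital has only lower bounds. There is an adjusted stable matching, again with only lower bounds, such that at every hospital:*

*(i) If $m$ is attainable, then $\bar\alpha\ge\alpha$, so the original constraints hold exactly.*

*(ii) In all cases, $\lfloor m\alpha_t\rfloor\le m\bar\alpha_t\le\lceil(m+1)\alpha_t\rceil$ for every $t$. Thus each original constraint is violated by less than one seat, and $\operatorname{dev}_h<2$.*

**Proof.** Fix a hospital and an order $\sigma$ with first type $j$. Then $p=p^\sigma=\alpha+(1-|\alpha|)\mathbf 1_j$. If $p$ is a unit vector, take $L(m)=U(m)=mp$.

Otherwise $z=z^\sigma\ne j$, $\alpha_z>0$, and every $\alpha_t<1$. For $m\ge1$, set

$$L(m)=\begin{cases}\lceil m\alpha\rceil&\text{if $m$ is attainable,}\\ \lfloor m\alpha\rfloor\vee\mathbf 1_z&\text{otherwise,}\end{cases}\qquad U_t(m)=\begin{cases}\lceil(m+1)\alpha_t\rceil&\text{if }p_t=\alpha_t,\\ m&\text{otherwise.}\end{cases}$$

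The last case can occur only for $t=j$. We have $L(m)\le\lceil m\alpha\rceil\le U(m)$, and (P1) holds.

Next, $|L(m)|\le m$. This needs checking only when $m$ is unattainable and $m\alpha_z<1$, and then $|\lfloor m\alpha\rfloor|\le m-1$. Also $|U(m)|\ge m$, because either $U_j(m)=m$ or $|\alpha|=1$. In particular $L(1)=\mathbf 1_z$, so $(0,\mathbf 1_z)$ is a step at $n=0$.

For $n\ge1$, put $L'=L(n)\vee L(n+1)$. If $n$ is attainable and $n+1$ is not, then $L'=L(n)$, because $\lfloor(n+1)\alpha\rfloor\le\lceil n\alpha\rceil$. In every other case $L'=L(n+1)$. So $|L'|\le n+1$. Furthermore, $L'\le\lceil(n+1)\alpha\rceil\le U(n+1)$, and $L'$ can exceed $U(n)$ only in coordinate $j$, by at most one. Lemma 5, applied to $L(n),U(n),L',U(n+1)$, gives a step.

Apply Theorem 2 with these plans. By (5), $y\ge\lfloor m\alpha\rfloor$, and $y\ge\lceil m\alpha\rceil$ if $m$ is attainable. A low type has $y_t\le\lceil(m+1)\alpha_t\rceil$. Both claims now follow from (6). The upper bounds remain equal to one by Section 5.2. ∎

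**Remark 2.** If a hospital has a single positive lower bound, every enrollment is attainable. If $|\alpha|<1$, every $m\ge(T-1)/(1-|\alpha|)$ is attainable, because then $|\lceil m\alpha\rceil|<m|\alpha|+T\le m+1$. With two types, an upper bound on one is a lower bound on the other. A band 30 points wide therefore has $1-|\alpha|=0.3$, and every $m\ge4$ is attainable.

## 8. Conclusion

For disjoint types and bilateral stability, proportionality constraints never need to move by a full seat. Above an explicit enrollment threshold, the optimal constants are $1/2$ for two types, $3/4$ for three, and $1-1/T$ for more. With lower bounds only, a larger adjustment removes every violation that is not forced by the realized enrollment. We leave open whether this last result extends to two-sided bounds on three or more types.
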